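# Combining Randomized and Observational Studies When Trial Selection Is Unknown: A Sharp Threshold for Honest Root-n Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized controlled trial (RCT) is usually generalized to the population of an observational study (OS) by assuming that their common support is known and that selection into the trial can be modeled. We determine the cost of dropping both assumptions. Consider bounded outcomes, $d$ covariates, a Bernoulli trial with $n$ units, and an OS with $N\ge n$ matched pairs. Assume that hidden bias in the OS is bounded, and that the studies share a conditional effect function with a specified smoothness $s$ and smoothness constant.

We construct a confidence interval for the effect on the treated that is valid at every sample size and for every pair of covariate distributions. If the covariate densities happen to be bounded above and below, with a ratio of unknown smoothness $\gamma$, its expected length is at most of order $n^{-1/2}+n^{-\{s+\min(s,\gamma)\}/d}$, up to logarithms in the second term. When $s+\min(s,\gamma)>d/2$ and $N/n\to\infty$, it is asymptotically no longer than the Wald interval that uses the true selection and outcome models. When $s+\min(s,\gamma)<d/2$ and some hidden bias is allowed, no valid interval has root-$n$ length uniformly over these designs, however large the OS. If hidden bias is allowed and $N=n^{1+o(1)}$, our exponent is optimal for all $s$ and $\gamma$.

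*Keywords:* Causal inference, generalizability, honest confidence interval, positivity, sensitivity analysis.

## 1 Introduction

### 1.1 Two data sources and an unknown selection mechanism

An RCT gives unconfounded comparisons for the units it enrolls. An OS describes the population of interest, but its comparisons may be confounded. Yu, Karmakar, Vandeleest and Schwarz (2024) combine the two through a sensitivity analysis with one parameter for each weakness. They reweight the trial by a *generalization score*, which is proportional to the ratio of the two covariate densities. Their guarantees take the common support as given and assume that this score is estimated consistently. Conditions of this kind are standard (Stuart et al., 2011; Dahabreh et al., 2020). Related sensitivity methods include Huang (2024) and Balaji and Lehmann (2026).

Randomization does not justify these conditions. Recruitment may depend on the covariates in an irregular way, and may exclude regions that no protocol lists. How precise can a combined analysis be if its coverage must survive every such mechanism?

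Two lines of work on unconfounded studies give partial answers.

* Bias-aware intervals assume only that the outcome regression is smooth, and allow for the largest bias compatible with the realized covariates (Kallus, 2020; Armstrong and Kolesár, 2021). They need no overlap. However, Armstrong and Kolesár show that coverage conditional on the design prevents a rate faster than $n^{-s/d}$, so root-$n$ inference requires $s\ge d/2$.
* Higher-order and doubly cross-fitted estimators reach the root-$n$ rate when $s+\gamma>d/2$ (Robins et al., 2008; Liu et al., 2017; Newey and Robins, 2018; McClean et al., 2024). Their coverage relies on overlap and on the assumed smoothness $\gamma$ of the selection mechanism. Such assumptions can sometimes be falsified (Liu, Mukherjee and Robins, 2020), but passing that test does not establish coverage.

We show that selection smoothness up to order $s$ can be exploited without being assumed. We balance the RCT against the OS twice, on disjoint subsamples, and take inner products of the two remaining imbalances at many scales. Chance imbalance cancels in these products, whereas systematic imbalance does not. This gives an upper confidence bound for the bias under arbitrary selection.

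The resulting threshold for root-$n$ inference is $s+\min(s,\gamma)=d/2$. For example, take a Lipschitz effect, a Lipschitz generalization score, and densities bounded above and below. The allowance for bias then falls from $n^{-1/d}$ to $n^{-2/d}$ up to logarithms, or below the sampling error if $d\le3$.

Several ingredients have precedents. Collision statistics come from distribution testing (Batu et al., 2013), and Do Ba et al. (2011) use multiscale closeness tests for transport distances. Lee and Barber (2021) found that $n^2$ covariate values is the limit for distribution-free regression inference. Lee and Weidner (2021) pool units with common covariate values to obtain bounds that hold for any propensity score. Adaptation over a limited range by estimating a squared norm is the method of Robins and van der Vaart (2006). The contributions here are the interval, its adaptation to the unknown selection mechanism, and the exact limit of that adaptation.

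### 1.2 A motivating example

Yu et al. study lactation and maternal weight using an RCT of 18 primates and observational records on 591. The trial's eligibility window is recorded, but the selection probabilities inside it must be learned from the enrolled animals. Theorem 4(d) below shows that this step is substantive. With continuous covariates and no regularity for either selection or the effect, no trial of any size can reduce the order of the uncertainty due to hidden bias, even under full overlap. Our results are theoretical, and we do not reanalyze these data.

## 2 Notation and Framework

Covariates lie in $[0,1]^d$ and outcomes lie in $[0,1]$. The RCT consists of i.i.d. observations $(X_i,Z_i,Y_i)$, $i\le n$, where $X_i\sim P$ and treatment $Z_i$ is assigned by a fair coin. Let $\mu_z(x)$ and $\sigma_z^2(x)$ be the mean and variance of $Y_i$ given $X_i=x$ and $Z_i=z$.

Independently, the OS consists of i.i.d. matched pairs $(T_l,D_l)$, $l\le N$, with $N\ge n\ge3$. Here $T_l\sim Q$ is the treated unit's covariate, and $D_l\in[-1,1]$ is the treated-minus-control difference. Let $\tau(x)$ be the average effect among OS treated units with covariate $x$. The target is the effect on the treated,
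$$\beta^\star=\int\tau\,dQ .$$
We require a version of $\tau:[0,1]^d\to[-1,1]$ satisfying three assumptions.

**Assumption 1.** $\mu_1-\mu_0=\tau$ holds $P$-almost surely.

On the common support, this follows from Assumptions 1 and 3 of Yu et al.

**Assumption 2.** $|E(D_l\mid T_l)-\tau(T_l)|\le\kappa$ almost surely, where $\kappa=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$ and $\Gamma\ge1$.

For exactly matched pairs, this follows from the model of Rosenbaum (2002) with parameter $\Gamma$; see Supplement S1. We allow $\Gamma=\infty$, with $\kappa=1$.

**Assumption 3.** Let $s>0$ and $k=\lceil s\rceil-1$. For every axis-parallel cube $B\subset[0,1]^d$ of side $r$, there is a polynomial $\tau_B$ of degree at most $k$ with $\sup_B|\tau-\tau_B|\le\Delta r^s$.

By Taylor's theorem, this holds for $s$-Hölder functions, with $\Delta$ proportional to the Hölder constant. Our second sensitivity parameter $\Delta>0$ therefore limits effect heterogeneity locally. It differs from the parameter of Yu et al., which compares two population averages.

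Let $\mathcal M$ be the set of laws satisfying Assumptions 1–3. It places no restriction on $P$ or $Q$. Fix $\alpha\in(0,1/2)$. An interval is *honest* if it covers $\beta^\star$ with probability at least $1-\alpha$ under every law in $\mathcal M$.

We assess length on a smaller class. For $\gamma>0$ and $\Lambda\ge2$, let $\mathcal R_\gamma\subset\mathcal M$ consist of the laws such that

* $P$ and $Q$ have densities $p$ and $q$ with values in $[1/\Lambda,\Lambda]$;
* the normalized generalization score $\nu=q/p$ has $\gamma$-Hölder norm at most $\Lambda$.

The densities themselves need not be continuous. The analyst does not know $\gamma$ or $\Lambda$, or whether the law belongs to any such class.

Section 3 describes the design, and Section 4 gives the interval and its properties. All proofs are in the Supplementary Materials.

## 3 Design: Balancing the RCT and OS Twice

### 3.1 A sequential balancing algorithm

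Set
$$\ell=\lceil\log n\rceil,\qquad b=\ell^5,\qquad L=\ell^2,\qquad h^{-1}=\max\{1,\lfloor(n/\ell^8)^{1/d}\rfloor\}.$$
Partition $[0,1]^d$ into cubic *cells* $A$ of side $h$.

Let $\phi$ be the vector of monomials of degree at most $k$, divided by the square root of their number. Thus $\|\phi\|\le1$ on the unit cube. Choose $c_0=c_0(d,k)$ such that $\|\theta\|\le c_0\sup_{[0,1]^d}|\theta^\top\phi|$ for every $\theta$. For a cube $B$, let $\phi_B$ be $\phi$ shifted and rescaled to $B$, and set to zero outside $B$. All subsamples below are formed in order of the unit indices.

**Step 1: Find the covered cells.** In each cell with at least $(2L+3)b$ RCT units, reserve the first $b$ as a pilot. Let $\widetilde G_A$ be the pilot average of $\phi_A\phi_A^\top$. Let $\widehat\mu_{zA}$ be the pilot mean outcome in arm $z$, or $1/2$ if that arm is empty. Call such a cell *covered* if it has at least two OS pairs and $\lambda_{\min}(\widetilde G_A)\ge1/\ell$. All other cells are uncovered.

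**Step 2: Form two replicates.** In a covered cell, split the OS pairs as evenly as possible between replicates $e=1,2$. Let $\widehat Q_{Ae}$ be the empirical covariate distribution of the pairs in replicate $e$, and let $a_{Ae}$ be their number divided by $N$.

If the cell has $n_A$ RCT units, give each replicate its own $L+1$ disjoint batches of non-pilot units. Batch $0$ has size $m_A=\lfloor\{n_A-(2L+1)b\}/2\rfloor\ge b$. Batches $1,\dots,L$ have size $b$.

**Step 3: Balance each replicate.** Put $r_0=\int\phi_A\,d\widehat Q_{Ae}$, $M_0=\widetilde G_A^{-1}$, and $M_t=\mathrm{Id}$ for $t\ge1$. For $t=0,\dots,L$, assign the units $i$ in batch $t$ the weights
$$w_i=\frac{\phi_A(X_i)^\top M_tr_t}{\text{size of batch }t},\qquad\text{and set}\qquad r_{t+1}=r_t-\sum_{i\in\text{batch }t}w_i\phi_A(X_i).\tag{1}$$
This is a Richardson iteration with fresh data at each step. It plays the role of the series corrections in higher-order estimators.

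The *imbalance* of the replicate is the signed measure
$$\xi_{Ae}=\sum_iw_i\delta_{X_i}-\widehat Q_{Ae}.$$
We write $\xi(f)=\int f\,d\xi$. The final weight of unit $i$ is $W_i=a_{Ae}w_i$. Put $a_A=a_{A1}+a_{A2}$, $a_*=\max_Aa_A$ and $W_*=\max_i|W_i|$. Sums and maxima run over covered cells and their batches, and equal zero when empty.

### 3.2 Illustration of the procedure

When $s\le1$, we have $\phi=1$. Batch $0$ receives equal weights and the later batches receive none, so the design is ordinary stratification.

Divide a cell into $2^{jd}$ equal subcubes $B$, and suppose that the OS is uniform on the cell. Compare a trial that is also uniform with one that recruits uniformly from only half of the subcubes. For large $j$, both samples leave almost every subcube empty. Yet $\sum_B\xi_{A1}(B)\xi_{A2}(B)$ has mean $0$ in the first case and $2^{-jd}$ in the second.

Pooling nearly $n$ cells detects this difference until $2^{jd}$ is nearly $n$. A trial with $n$ units can therefore check its own representativeness on nearly $n^2$ subcubes.

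## 4 Inference: A Two-Parameter Interval for Arbitrary Selection

### 4.1 Bounding the bias of the weighted RCT

Set
$$\delta=\frac{\alpha}{12}\max\Big\{\frac1\ell,\sqrt{\frac nN}\Big\},\quad J=\Big\lceil\frac{\log_2n}{d}\Big\rceil,\quad R=(1+\ell)(1+L),\quad \omega=\frac{2Ja_*R^2}{\delta}.$$
Let $\mathcal B_j(A)$ be the partition of $A$ into $2^{jd}$ equal subcubes. For $1\le j\le J$, define
$$V_{jA}=a_A\sum_{B\in\mathcal B_j(A)}\xi_{A1}(\phi_B)^\top\xi_{A2}(\phi_B),\qquad
U_j=\Big[\sum_AV_{jA}+\Big(\omega\sum_A|V_{jA}|\Big)^{1/2}+\omega\Big]_+ .$$
Our bound on the bias per unit of $\Delta$ is
$$\widehat B=h^s\Big[c_0(1+2^s)\sum_{j=1}^J2^{-js}\min\big\{R,(2^{jd}U_j)^{1/2}\big\}+R2^{-Js}+R\sqrt{a_*/\delta}\Big].\tag{2}$$
The polynomial imbalance left by (1) is measured by $\widehat\rho=c_0\sum_{A,e}a_{Ae}\|\xi_{Ae}(\phi_A)\|$. Both quantities use only covariates, so they can be computed before outcomes are seen.

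### 4.2 Combining the RCT and OS

For an RCT unit in cell $A$, define
$$\widehat\varepsilon_i=2(2Z_i-1)(Y_i-\widehat\mu_{Z_iA}),\qquad\psi_i=\widehat\mu_{1A}-\widehat\mu_{0A}+\widehat\varepsilon_i .$$
Let $\mathcal U$ index the OS pairs in uncovered cells. The estimator and its variance bound are
$$\widehat\beta=\sum_iW_i\psi_i+\frac1N\sum_{l\in\mathcal U}D_l,\qquad
\widehat v=\sum_iW_i^2\widehat\varepsilon_i^2+2\Big(\delta^{-1}\sum_iW_i^4\Big)^{1/2}.$$
Let $z^*$ be the $1-(\alpha-6\delta)/2$ standard normal quantile. Define $\mathcal I=[\widehat\beta-H,\widehat\beta+H]\cap[-1,1]$, where
$$H=z^*\sqrt{\widehat v}+\frac{8W_*}{\delta^{3/2}}+\frac{3}{\sqrt{\delta N}}+(1+\Delta)\widehat\rho+\Delta\widehat B+\kappa\frac{|\mathcal U|}{N}.\tag{3}$$
The sensitivity parameters enter only as multipliers in (3), so one design serves all values of $(\Gamma,\Delta)$.

**Theorem 1.** *Under Assumptions 1–3, $\Pr(\beta^\star\in\mathcal I)\ge1-\alpha$ for all $N\ge n\ge3$ and all covariate distributions $P$ and $Q$.*

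The next theorem shows that the same interval becomes short when selection is regular. Write $g=\min(s,\gamma)$.

**Theorem 2.** *(a) There is a constant $C$, depending only on $(d,s,\gamma,\Lambda,\Delta,\alpha)$, such that*
$$\sup_{\mathcal R_\gamma}E|\mathcal I|\le C\big\{n^{-1/2}+(\log n)^Cn^{-(s+g)/d}\big\}.$$
*(b) If $s+g>d/2$ and $N/n\to\infty$, then at each fixed law in $\mathcal R_\gamma$,*
$$\limsup_{n\to\infty}\sqrt n\,E|\mathcal I|\le2z_{1-\alpha/2}\,\sigma,\qquad\sigma^2=2\int\nu^2(\sigma_0^2+\sigma_1^2)\,dP .$$

Here $\sigma^2/n$ is the variance of the augmented weighting estimator supplied with the true $Q$, $\nu$, $\mu_0$ and $\mu_1$. Relative to that benchmark, protection against arbitrary selection costs nothing to first order.

When positivity fails, the algorithm locates the common support without any condition on its shape.

**Theorem 3.** *Fix a law in $\mathcal M$ such that $P$ has a density $p$ and $Q$ has a bounded density. Then $\limsup_{n\to\infty}E|\mathcal I|\le2\kappa\,Q\{p=0\}$.*

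In the limit, hidden bias is charged only to the part of the target population that the trial cannot enroll.

### 4.3 Optimality

Let $F_0$ be the law with $p=q=1$ in which all potential outcomes are independent fair coins. Under $F_0$ the trial is perfectly representative and $\tau=0$, so $F_0$ belongs to every $\mathcal R_\gamma$.

**Theorem 4.** *Let $\mathcal J$ be any honest interval. The positive constants below do not depend on $\mathcal J$, $n$ or $N$. Those in (a) and (d) also do not depend on $\Gamma$.*

*(a) We have*
$$E_{F_0}|\mathcal J|\ge c\min\{\kappa+N^{-1/2},\ n^{-1/2}+n^{-2s/d}\}.$$
*This holds even if coverage is required only when $q=1$ and $1/2\le p\le3/2$.*

*(b) If $\Gamma>1$, then for every $\epsilon>0$, $\ \sup_{\mathcal R_\gamma}E|\mathcal J|\ge c_\epsilon N^{-(s+\gamma)/d-\epsilon}$.*

*(c) If $\Gamma>1$, $\gamma<s$ and $s+\gamma<d/2$, then $\sup_{\mathcal R_\gamma}E|\mathcal J|\ge c\,n^{-2(s+\gamma)/(d+2s+2\gamma)}$.*

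*(d) If coverage is required without Assumption 3, even only when $q=1$ and $1/2\le p\le3/2$, then $E_{F_0}|\mathcal J|\ge c\kappa$.*

Part (a) is the cost of not knowing the selection mechanism. Parts (b) and (c) would hold even if $\gamma$ were known, and we claim no novelty for their methods. Part (c) adapts Robins et al. (2009). Part (b) uses moment matching for a reciprocal, as in Zeng et al. (2024). Its exponent is the one conjectured for rough designs by Robins et al. (2008); see Park (2026) for a related functional.

Let $\mathcal L=\inf_{\mathcal J}\sup_{\mathcal R_\gamma}E|\mathcal J|$, with the infimum over honest intervals. Theorems 1, 2 and 4 give the following.

**Corollary 1.** *Fix $\Gamma>1$ and $\Delta>0$, and let $N\ge n\to\infty$.*

1. *If $s+\min(s,\gamma)>d/2$, then $\mathcal L\asymp n^{-1/2}$.*
2. *If $s+\min(s,\gamma)<d/2$, then $\sqrt n\,\mathcal L$ grows at least as a positive power of $n$.*
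3. *If $\gamma\ge s$, or $s+\gamma\ge d/2$, or $N=n^{1+o(1)}$, then*
$$\mathcal L=n^{-\min\left[1/2,\ \{s+\min(s,\gamma)\}/d\right]+o(1)}.$$

When $\Gamma$ is near one, the OS alone may be more precise. Compute $\mathcal I$ at level $1-\alpha/2$ and intersect it with $\bar D\pm\{\kappa+(\alpha N/2)^{-1/2}\}$, where $\bar D$ is the mean pair difference. The result is honest by Chebyshev's inequality and a union bound. Theorems 2(a) and 4(a) then give a second corollary.

**Corollary 2.** *Fix $\Delta>0$ and $\gamma\ge s$. Uniformly in $\Gamma\ge1$ and $N\ge n$, and up to a power of $\log n$, $\mathcal L$ has order $\min\{\kappa+N^{-1/2},\,n^{-1/2}+n^{-2s/d}\}$. The intersected interval attains this order.*

### 4.4 Scope of the results

The upper bounds also apply to a single unconfounded OS with $n$ controls and $N\ge n$ treated units, whose untreated-outcome regression satisfies Assumption 3. Regard the controls as the trial, give each an artificial fair coin $Z$ and outcome $ZY$, and set $D_l=0$ and $\kappa=1$. Then $\beta^\star$ is the counterfactual mean of the treated units. Subtracting $\mathcal I$ from a Chebyshev interval for their observed mean, with $\alpha$ split between the two, gives an interval for the effect on the treated. It is valid for every propensity score and satisfies Theorem 2(a). It can beat the rate $n^{-s/d}$ of Armstrong and Kolesár because its coverage averages over the covariates.

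There are three limitations.

* The tuning constants were chosen to keep the proofs short. At common trial sizes no cell would be covered. The proof of Theorem 1 permits any deterministic positive integers $\ell,b,L,J,h^{-1}$, but we have not studied practical choices.
* On the boundary $s+g=d/2$, the order of $\mathcal L$ is determined only up to logarithms.
* If $\gamma<s$, $s+\gamma<d/2$ and $N$ is polynomially larger than $n$, we rule out the root-$n$ rate but do not determine the exponent.

# Supplementary Materials

## S1 Details of the sensitivity model

Under Rosenbaum's model, at a given covariate value, the likelihood ratio $\lambda$ of $Y(0)$ between treated and control units has mean one under the control law. It lies in $[c,\Gamma c]$ for some $c\in[1/\Gamma,1]$. For $\Gamma>1$, convexity bounds the total variation distance by
$$E(\lambda-1)_+\le\frac{(1-c)(\Gamma c-1)}{(\Gamma-1)c}\le\kappa ,$$
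the middle expression being largest at $c=\Gamma^{-1/2}$. For $\Gamma=1$ the distance is zero. Since $Y(0)\in[0,1]$, Assumption 2 follows.

## S2 Proofs of the technical results

### S2.1 Preliminaries

Let $\mathcal F$ be generated by the cell labels of all observations and by the pilot data. The covered cells, the batch memberships and the numbers $a_{Ae}$ are $\mathcal F$-measurable. Given $\mathcal F$, the non-pilot observations are independent, with covariate laws $P_A=P(\cdot\mid A)$ or $Q_A=Q(\cdot\mid A)$. In particular, the measures $\xi_{Ae}$ are conditionally independent. Write $E_{\mathcal F}$ for conditional expectation, and put $G_A=\int\phi_A\phi_A^\top dP_A$.

Let $\widehat G_t$ be the average of $\phi_A\phi_A^\top$ over batch $t$. Then
$$r_{t+1}=(\mathrm{Id}-\widehat G_tM_t)r_t,\qquad0\preceq\widehat G_t\preceq\mathrm{Id},\qquad\xi_{Ae}(\phi_A)=-r_{L+1}.$$
Since $\|r_0\|\le1$ and $\|M_0\|\le\ell$, we have $\|r_t\|\le1+\ell$ for every $t$. Hence, always,
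$$|\xi_{Ae}|(A)\le1+\sum_i|w_i|\le1+\ell+L(1+\ell)=R.\tag{S1}$$
With our tuning constants, also $W_*\le a_*(1+\ell)/b\le a_*$.

Batch $t$ is conditionally independent of $r_t$. Using $(\mathrm{Id}-\widehat G_t)^2\preceq\mathrm{Id}-\widehat G_t$, we obtain
$$E_{\mathcal F}\|r_{t+1}\|^2\le\{1-\lambda_{\min}(G_A)\}E_{\mathcal F}\|r_t\|^2,\qquad t\ge1.\tag{S2}$$
The same independence gives
$$\bar\xi_A:=E_{\mathcal F}\xi_{Ae}=(\vartheta_A^\top\phi_A)\,P_A-Q_A,\qquad\vartheta_A=\sum_{t=0}^LM_tE_{\mathcal F}r_t.\tag{S3}$$
This measure does not depend on $e$, because $E_{\mathcal F}r_0=\int\phi_A\,dQ_A$ and $E_{\mathcal F}r_{t+1}=(\mathrm{Id}-G_AM_t)E_{\mathcal F}r_t$.

### S2.2 Proof of Theorem 1

Write $\widehat\beta-\beta^\star=\mathrm I+\mathrm{II}+\mathrm{III}+\mathrm{IV}$, where
$$\mathrm I=\sum_iW_i\{\psi_i-\tau(X_i)\},\qquad\mathrm{II}=\sum_{A,e}a_{Ae}\xi_{Ae}(\tau),$$
$$\mathrm{III}=\frac1N\sum_{l\in\mathcal U}\{D_l-\tau(T_l)\},\qquad\mathrm{IV}=\frac1N\sum_{l=1}^N\tau(T_l)-\beta^\star .$$

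**Terms III and IV.** By Assumption 2, $|E_{\mathcal F}\mathrm{III}|\le\kappa|\mathcal U|/N$. The conditional variance of III is at most $4/N$. Term IV has mean zero and variance at most $1/N$. By Chebyshev's inequality, except with probability $2\delta$,
$$|\mathrm{III}|+|\mathrm{IV}|\le\kappa|\mathcal U|/N+3(\delta N)^{-1/2}.$$

**Term I.** Condition on $\mathcal F$ and on all covariates. We may assume $W_*>0$. By randomization and Assumption 1, the summands of I are independent and centered. They are bounded by $4W_*$.

Their total variance $v$ is at most the conditional mean of $\sum W_i^2\widehat\varepsilon_i^2$. That sum has variance at most $4\sum W_i^4$, because $\widehat\varepsilon_i^2\in[0,4]$. Hence $v\le\widehat v$ except with probability $\delta$.

The Berry–Esseen theorem for independent centered summands bounds the Kolmogorov distance between the standardized sum and the standard normal law by $v^{-3/2}$ times the sum of absolute third moments (Shevtsova, 2010). Here that bound is at most $4W_*/\sqrt v$. There are two cases.

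* If $\sqrt v\ge8W_*/\delta$, then $\Pr(|\mathrm I|>z^*\sqrt v)\le(\alpha-6\delta)+\delta$.
* Otherwise, Chebyshev's inequality gives $\Pr(|\mathrm I|>8W_*\delta^{-3/2})\le\delta$.

Thus $|\mathrm I|\le z^*\sqrt{\widehat v}+8W_*\delta^{-3/2}$ except with probability $\alpha-4\delta$.

**Term II.** It remains to show that $|\mathrm{II}|\le(1+\Delta)\widehat\rho+\Delta\widehat B$ except with probability $2\delta$. We condition on $\mathcal F$.

On $A$, write $\tau=\tau_A+f_A$, where $|f_A|\le\Delta h^s$. The coefficient vector of $\tau_A$ in the basis $\phi_A$ has norm at most $c_0(1+\Delta)$. The polynomials $\tau_A$ therefore contribute at most $(1+\Delta)\widehat\rho$ to $|\mathrm{II}|$.

By (S1), independence and $\sum a_{Ae}^2\le a_*$, except with probability $\delta$,
$$\Big|\sum_{A,e}a_{Ae}\xi_{Ae}(f_A)-\sum_Aa_A\bar\xi_A(f_A)\Big|\le\Delta h^sR\sqrt{a_*/\delta}.\tag{S4}$$

For $B\in\mathcal B_j(A)$, let $B'$ be its parent cube at level $j-1$. On $B$ we have $\tau_B-\tau_{B'}=\theta_B^\top\phi_B$, with $\|\theta_B\|\le c_0(1+2^s)\Delta h^s2^{-js}$. By telescoping, $f_A$ differs from $\sum_{j=1}^J\sum_{B\in\mathcal B_j(A)}\theta_B^\top\phi_B$ by at most $\Delta h^s2^{-Js}$. Consequently,
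$$\Big|\sum_Aa_A\bar\xi_A(f_A)\Big|\le\Delta h^s\Big\{c_0(1+2^s)\sum_{j=1}^J2^{-js}y_j+R2^{-Js}\Big\},\tag{S5}$$
where $y_j=\sum_Aa_A\sum_{B\in\mathcal B_j(A)}\|\bar\xi_A(\phi_B)\|$.

By (S1), $y_j\le R$. By Cauchy–Schwarz, $y_j^2\le2^{jd}v_j$, where
$$v_j=\sum_Aa_A\sum_{B\in\mathcal B_j(A)}\|\bar\xi_A(\phi_B)\|^2=E_{\mathcal F}\sum_AV_{jA}.$$
The second equality holds because the replicates are independent and have the same mean.

Put $\bar v_j=E_{\mathcal F}\sum_A|V_{jA}|$. The variables $V_{jA}$ are independent across cells and bounded in absolute value by $a_*R^2$. Both $\sum_AV_{jA}$ and $\sum_A|V_{jA}|$ therefore have variance at most $a_*R^2\bar v_j$. Except with probability $\delta/J$, both lie within $\sqrt{\omega\bar v_j}$ of their means.

On that event, $\bar v_j\le\sum_A|V_{jA}|+\sqrt{\omega\bar v_j}$. This implies $\sqrt{\bar v_j}\le(\sum_A|V_{jA}|)^{1/2}+\sqrt\omega$, and so
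$$v_j\le\sum_AV_{jA}+\sqrt{\omega\bar v_j}\le U_j .$$
A union bound over $j$, together with (S4) and (S5), proves the claim for II. The failure probabilities for the four terms sum to $\alpha$. Q.E.D.

### S2.3 Proof of Theorem 2

Since $|\mathcal I|\le2$, we may take $n$ large. Then $nh^d\asymp\ell^8$. Constants $C$ may change from line to line.

**A good event.** Apply Hoeffding's inequality to each entry of each pilot matrix, using $b=\ell^5$. For any $P$, with probability $1-O(n^{-2})$, all pilots satisfy
$$\|\widetilde G_A-G_A\|\le C\ell^{-2}.\tag{S6}$$
On $\mathcal R_\gamma$, Chernoff's inequality shows that, with probability $1-O(n^{-2})$, all cell counts in both studies are within a factor $1\pm1/\ell$ of their means.

Let $\Omega\in\mathcal F$ be the intersection of these events. Its complement contributes $O(n^{-2})$ to $E|\mathcal I|$, so we work on $\Omega$.

The density bounds give
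$$\lambda_{\min}(G_A)\ge\lambda_0:=\Lambda^{-2}\lambda_{\min}\Big(\int_{[0,1]^d}\phi\phi^\top\Big)>0 .$$
Thus every cell is covered, $\|M_0\|\le C$, and $W_*\le a_*\le C\ell^8/n$. Also, uniformly over cells,
$$m_A=\{1+o(1)\}\,nP(A)/2,\qquad a_{Ae}=\{1+o(1)\}\,Q(A)/2.\tag{S7}$$

We have $r_1=(\widetilde G_A-\widehat G_0)M_0r_0$ and $E_{\mathcal F}\|\widehat G_0-G_A\|^2\le1/b$. Hence (S6) and (S2) yield
$$E_{\mathcal F}\|r_t\|^2\le C\ell^{-4}(1-\lambda_0)^{t-1},\qquad1\le t\le L+1.\tag{S8}$$
As $L=\ell^2$, both $E_{\mathcal F}\|r_{L+1}\|$ and $E_{\mathcal F}\widehat\rho$ decay faster than every power of $n$.

**The bias bound.** Let $\nu_A=dQ_A/dP_A=\nu P(A)/Q(A)$. Let $\Pi\nu_A$ be its $L^2(P_A)$ projection onto polynomials of degree at most $k$. Since $g\le\gamma$ and $g\le k+1$, Taylor's theorem gives $\|\nu_A-\Pi\nu_A\|_{L^2(P_A)}\le Ch^g$.

Applying (S3) to $\phi_A$ shows that
$$\vartheta_A^\top\phi_A-\Pi\nu_A=-\phi_A^\top G_A^{-1}E_{\mathcal F}r_{L+1}.$$
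Therefore $d\bar\xi_A/dP_A=\vartheta_A^\top\phi_A-\nu_A$ has $L^2(P_A)$ norm at most $Ch^g$. Each $B\in\mathcal B_j(A)$ has $P_A(B)\le\Lambda^22^{-jd}$, so Cauchy–Schwarz on each $B$ gives
$$v_j\le C2^{-jd}h^{2g}.$$

By (S8),
$$E_{\mathcal F}|\xi_{Ae}|(B)\le Q_A(B)+P_A(B)\sum_tE_{\mathcal F}\|M_tr_t\|\le C2^{-jd}.$$
Independence of the replicates then gives $\bar v_j\le C2^{-jd}$.

The variance bound in S2.2 and Jensen's inequality give $E_{\mathcal F}U_j\le v_j+2\sqrt{\omega\bar v_j}+\omega$. Since $\omega\le C\ell^{16}/n$ and $2^{jd}\le2^dn$,
$$E_{\mathcal F}(2^{jd}U_j)^{1/2}\le C\{h^g+\ell^8(2^{jd}/n)^{1/4}\}.$$
Substitute this into (2), and use $\sum_{j\le J}2^{j(d/4-s)}\le C\ell(1+n^{1/4-s/d})$. We obtain
$$E_{\mathcal F}\widehat B\le Ch^s\{h^g+\ell^9(n^{-1/4}+n^{-s/d})\}\le C\ell^C\{n^{-(s+g)/d}+n^{-s/d-1/4}\}.\tag{S9}$$
If $s+g\le d/2$, then $g\le d/4$ and the first term dominates. If $s+g>d/2$, then $s>d/4$ and the whole bound is $o(n^{-1/2})$.

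**The variance bound.** The second term of $\widehat v$ is $o(1/n)$, and $W_*\delta^{-3/2}=o(n^{-1/2})$. By (S8), batches $1,\dots,L$ contribute at most $Ca_*\ell^{-4}/b=O\{1/(n\ell)\}$ to $E_{\mathcal F}\sum W_i^2\widehat\varepsilon_i^2$.

For batch $0$, define
$$\varsigma_A(x)=E_{\mathcal F}(\widehat\varepsilon_i^2\mid X_i=x)=2\sum_{z=0}^1\big[\sigma_z^2(x)+\{\mu_z(x)-\widehat\mu_{zA}\}^2\big]\le4 .$$
The function $\phi_A^\top M_0r_0$ is bounded. Its conditional mean squared $L^2(P_A)$ distance from $\nu_A$ tends to zero uniformly over cells. Indeed, $\|M_0-G_A^{-1}\|$, $E_{\mathcal F}\|r_0-\int\phi_A\,dQ_A\|^2$ and $\|\Pi\nu_A-\nu_A\|_{L^2(P_A)}$ all do so. By (S7),
$$nE_{\mathcal F}\widehat v=\sum_A\frac{Q(A)^2}{P(A)}\int\nu_A^2\varsigma_A\,dP_A+o(1)=\sum_A\int_A\nu^2\varsigma_A\,dP+o(1)\le C.\tag{S10}$$
Finally, $(\delta N)^{-1/2}\le C(nN)^{-1/4}$, and $z^*$ is bounded. Together with (S9) and (S10), this proves (a).

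For (b), the $P$-averages of $\mu_z$ over cells converge to $\mu_z$ in $L^2(P)$. This is clear for continuous functions and extends by density, because averaging is an $L^2(P)$ contraction. The pilot means estimate these averages with mean squared error $O(1/b)$. Hence (S10) gives $nE(\widehat v\,1_\Omega)\to\sigma^2$.

When $N/n\to\infty$, we have $\delta\to0$, so $z^*\to z_{1-\alpha/2}$. Every term of (3) after the first has expectation $o(n^{-1/2})$ on $\Omega$. Jensen's inequality completes the proof. Q.E.D.

### S2.4 Proof of Theorem 3

With probability tending to one, (S6) holds and $a_*\le C\ell^8/n$. The latter follows from Chernoff's inequality, since $q$ is bounded.

On this event, (S1) gives $\sum W_i^2\le a_*R$, so the first three terms of (3) tend to zero. Also $\widehat B\le Ch^sR\delta^{-1/2}\to0$. For large $n$, every covered cell has $\lambda_{\min}(G_A)\ge1/(2\ell)$. By (S2),
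$$E_{\mathcal F}\|r_{L+1}\|^2\le(1+\ell)^2\exp(-\ell/2),$$
so $\widehat\rho\to0$ in probability.

Let $x$ be a Lebesgue point of both densities with $p(x)q(x)>0$, and let $A$ be its cell. Then $P(A)/h^d\to p(x)$, $Q(A)/h^d\to q(x)$ and $G_A\to\int\phi\phi^\top$. The expected counts in $A$ are at least of order $\ell^8$, whereas Step 1 requires only $O(\ell^7)$ units. Thus, given $T_1=x$, the cell is covered with probability tending to one.

This applies to $Q$-almost every $x$ with $p(x)>0$. Dominated convergence gives $\limsup E|\mathcal U|/N\le Q\{p=0\}$. The theorem follows because $|\mathcal I|\le\min(2,2H)$. Q.E.D.

### S2.5 Proof of Theorem 4

**Reduction to two priors.** Put $\eta=(1-2\alpha)/4$. Suppose that two priors, supported on laws at which $\mathcal J$ has coverage, induce data distributions within total variation $\eta$. Suppose also that $\beta^\star\le\beta_0$ under the first and $\beta^\star\ge\beta_1>\beta_0$ under the second, each with prior probability at least $1-\eta$.

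Under the first mixture, $\mathcal J$ meets $(-\infty,\beta_0]$ with probability at least $1-\alpha-\eta$. It meets $[\beta_1,\infty)$ with probability at least $1-\alpha-2\eta$. Hence its expected length, averaged over the first prior, is at least $\eta(\beta_1-\beta_0)$.

**A family of laws.** Take densities $p,q$ and a function $\tau$ with $|\tau|\le\kappa/4$. At a point where $\tau(x)=t$, give $(Y(0),Y(1))$ the following distributions.

| | $(0,1)$ | $(1,0)$ | $(1,1)$ | $(0,0)$ |
|---|---|---|---|---|
| OS treated | $(1+2t)/4$ | $(1-2t)/4$ | $(1-2t)/4$ | $(1+2t)/4$ |
| OS control | $(1+2t)/4$ | $(1-2t)/4$ | $(1+2t)/4$ | $(1-2t)/4$ |
| RCT | $(1+2t)/4$ | $(1-2t)/4$ | $1/4$ | $1/4$ |

Let the OS propensity score be $1/2$. The third row is the average of the first two. The individual effect has the same distribution, with mean $t$, in every row. The odds of treatment vary by a factor of at most $\{(1+2|t|)/(1-2|t|)\}^2\le\Gamma$. These laws therefore satisfy our Assumptions 1 and 2, as well as Rosenbaum's model and Assumptions 1–3 of Yu et al.

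The observed OS outcomes are fair coins and carry no information. In the RCT, put $\zeta=(2Z-1)(2Y-1)$. Relative to $F_0$, an RCT observation has density $p(x)\{1+\zeta\tau(x)\}$, and an OS pair has density $q(x)$.

Divide $[0,1]^d$ into $K$ equal cubes, rounding $K$ up to a $d$th power where necessary. In the local coordinates of a cube, let $\chi=1$ on the left half and $\chi=-1$ on the right half. Fix a nonzero smooth function $u$, supported inside the left half, with $|u|\le1$ and $\int u=0$. For a small constant $c_1$, set
$$\epsilon_\nu=c_1K^{-\gamma/d},\qquad\epsilon_\tau=c_1\min\{\kappa,K^{-s/d}\}.$$

In each construction, parameters are drawn independently across cubes, and each cube has mass $1/K$ under both $P$ and $Q$. The function $\tau$ is $\epsilon_\tau$ times a sum of disjoint rescaled bumps whose shapes have uniformly bounded derivatives. Thus Assumption 3 and $|\tau|\le\kappa/4$ hold for small $c_1$. In (b) and (c), $\nu-1$ has the same form with amplitude $\epsilon_\nu$, and the laws belong to $\mathcal R_\gamma$.

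**Parts (a) and (d).** The first prior is the point mass at $F_0$. For the second, draw a fair sign $S$ in each cube and set
$$p=1+S\chi/2,\qquad q=1,\qquad\tau=-\frac{\epsilon_\tau Su^2}{1+S/2}.$$
An RCT observation has density $1+S(\chi/2-\zeta\epsilon_\tau u^2)$, whose prior mean is one. The two mixtures therefore agree whenever the RCT units occupy distinct cubes. Their total variation distance is at most $n^2/(2K)$.

Under the second prior, $\beta^\star$ is an average of $K$ independent variables bounded by $2\epsilon_\tau$, each with mean $\frac23\epsilon_\tau\int u^2$. Take $K=Cn^2$ with $C$ large. Chebyshev's inequality and the reduction give
$$E_{F_0}|\mathcal J|\ge c\,\epsilon_\tau\ge c'\min\{\kappa,n^{-2s/d}\}.$$
Without Assumption 3 we may take $\epsilon_\tau=c_1\kappa$, which proves (d).

Two further alternatives, both with $p=q=1$, complete (a).

* Take the constant effect $\tau=c_1\min\{\kappa,n^{-1/2}\}$ in the table. The Kullback–Leibler divergence of the data from $F_0$ is at most $n\tau^2\le c_1^2$.
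* Take $\tau=c_1N^{-1/2}$ and use the RCT row for all three groups, so that there is no confounding. The divergence is at most $(n+2N)\tau^2\le3c_1^2$.

Pinsker's inequality and the reduction give the lower bounds $c\min\{\kappa,n^{-1/2}\}$ and $cN^{-1/2}$. The largest of the three bounds implies (a).

**Part (b).** Fix an integer $m\ge1$. In each cube, draw $\iota\sim\mathrm{Binomial}(m+1,1/2)$, and put $\Theta=\iota/\{4(m+1)\}$ and $S=(-1)^\iota$. Then $E\{Sf(\Theta)\}$ is $(-1/2)^{m+1}$ times an $(m+1)$th forward difference of $f$. Hence
$$E(S\Theta^i)=0\quad(0\le i\le m),\qquad c_m:=E\frac{S}{1+\Theta}>0.\tag{S11}$$
The inequality holds because the $(m+1)$th derivative of $1/(1+x)$ has sign $(-1)^{m+1}$.

The two priors correspond to the two signs in
$$p=1+\Theta\chi,\qquad q=p+\epsilon_\nu u,\qquad\tau=\mp\frac{\epsilon_\tau Su}{1+\Theta}.$$
Here $\nu=1+\epsilon_\nu u/(1+\Theta)$. The RCT and OS observation densities are $1+\Theta\chi\mp\zeta\epsilon_\tau Su$ and $1+\Theta\chi+\epsilon_\nu u$.

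In a product of at most $m$ such densities, every term that is odd in $S$ has mean zero by (S11). The mixtures therefore agree unless some cube contains more than $m$ observations. That event has probability at most $(2N)^{m+1}/K^m$.

The prior means of $\beta^\star$ are $\mp c_m\epsilon_\nu\epsilon_\tau\int u^2$. Its prior standard deviations are at most $\epsilon_\nu\epsilon_\tau/\sqrt K$. Taking $K=C_mN^{1+1/m}$ with $C_m$ large gives a lower bound of order $N^{-(1+1/m)(s+\gamma)/d}$ for fixed $\kappa>0$. Choosing $m$ large proves (b).

**Part (c).** Take $K=n^{2d/(d+2s+2\gamma)}\ge n$. Under both priors, let $q=1$ and $p=1+\epsilon_\nu Su$, with a fair sign $S$ in each cube. Under the first, set $\tau=0$. Under the second, set $\tau=-\epsilon_\tau Su/p$. Since $\int u=0$, in the latter case $\beta^\star$ is an average of terms
$$\epsilon_\nu\epsilon_\tau\int\frac{u^2}{1+\epsilon_\nu Su}\ge c\,\epsilon_\nu\epsilon_\tau .$$

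The OS has the same law under both priors. Given that a cube contains $m$ RCT units, their mixture densities are
$$f_0=E_S\prod_{i=1}^m(1+Su_i\epsilon_\nu),\qquad f_1=E_S\prod_{i=1}^m\{1+Su_i(\epsilon_\nu-\zeta_i\epsilon_\tau)\},$$
where $u_i$ is the value of $u$ at unit $i$. These agree for $m\le1$.

Since $\gamma<s$, we have $\epsilon_\tau\le\epsilon_\nu\le1/4$. Only subsets of even size survive when the products are expanded and averaged. Therefore $f_0\ge2^{-m}$ and $|f_1-f_0|\le m2^{m+1}\epsilon_\nu\epsilon_\tau$. The chi-squared divergence, and hence the Kullback–Leibler divergence, is at most $C^m\epsilon_\nu^2\epsilon_\tau^2$.

A cube contains $m$ units with probability at most $(n/K)^m/m!$. By the chain rule, the total divergence is at most
$$K\epsilon_\nu^2\epsilon_\tau^2\sum_{m\ge2}\frac{(Cn/K)^m}{m!}\le C'\frac{n^2}{K}\epsilon_\nu^2\epsilon_\tau^2\le C'c_1^4 .$$
For small $c_1$, the reduction gives a lower bound of order $\epsilon_\nu\epsilon_\tau\asymp K^{-(s+\gamma)/d}$, which is (c). Q.E.D.

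## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

Balaji, G. and Lehmann, B. (2026). Combining confidence intervals across data sources for partially identified causal effects. arXiv:2612.04164.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM* 60.

Dahabreh, I. J., Robertson, S. E., Steingrimsson, J. A., Stuart, E. A. and Hernán, M. A. (2020). Extending inferences from a randomized trial to a new target population. *Statistics in Medicine* 39.

Do Ba, K., Nguyen, H. L., Nguyen, H. N. and Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems* 48.

Huang, M. (2024). Overlap violations in external validity. arXiv:2403.19504.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research* 21.

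Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS* 34.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, L., Mukherjee, R. and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science* 35.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

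Park (2026). Work on the expected conditional covariance under a rough design, as cited in *Extrapolation beyond overlap: Minimax risk and model sensitivity*, arXiv:2612.45279.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics* 34.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. Springer.

Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics* 82.

Stuart, E. A., Cole, S. R., Bradshaw, C. P. and Leaf, P. J. (2011). The use of propensity scores to assess the generalizability of results from randomized trials. *Journal of the Royal Statistical Society A* 174.

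Yu, R., Karmakar, B., Vandeleest, J. and Schwarz, E. B. (2024). Using a two-parameter sensitivity analysis framework to efficiently combine randomized and non-randomized studies. arXiv:2412.03731.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
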